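# Fused Lasso Clustering of Regression Coefficients with Exponentially Many Studies – A Sharp Threshold for the Oracle Property

Claude

*Autonomous unpublished manuscript*

## Abstract

The FLARCC estimator of Tang and Song (2016) clusters regression coefficients across $K$ studies by sorting initial estimates and fusing neighbors with an adaptive lasso penalty. Its oracle property was proved for fixed $K$, and the case of growing $K$ was left open. We settle this case for normal, logistic and Poisson regression. The number of studies may be exponential in the per-study sample size $n$, gaps between clusters may vanish, and clusters may be unknown in number and as small as one study. For a bounded number of clusters, our Kullback–Leibler separation condition is also necessary, up to a factor $1\pm\epsilon$ in the exponent. For balanced clusters, no procedure has a better threshold under orthogonal normal designs or with one covariate and a common design. A refined initial estimator extends this optimality to general designs. For discrete outcomes we jitter the initial estimates. Without jitter, in a logistic example with adaptive weights of exponent $r$, no deterministic tuning sequence gives the oracle property unless $K=o(n^{2r})$.

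**Keywords:** Fused lasso, Data integration, Exact recovery, Spacings, Generalized linear models

## 1. Introduction

Registries and multi-center databases often contain many studies of modest size. A covariate may act identically in some of them and differently in others, and the grouping may change from one covariate to the next. If the groups can be found, each effect can be estimated from all the studies that share it.

Tang and Song (2016) proposed the *Fused Lasso Approach in Regression Coefficients Clustering* (FLARCC) for this purpose. Their main result, Theorem 3, gives selection consistency and asymptotic normality when the number of studies $K$ and the coefficients are fixed. They leave open whether the estimated ordering can be relied on when $K$ grows.

A correct ordering is only part of the difficulty. The same data are used to sort and to fit, so the errors within a cluster appear in increasing order. Their partial sums, which the penalty must dominate, grow linearly in the cluster size. An argument for growing $K$ must therefore show that the adaptive weights compensate at every position along the ordering.

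Several related methods have theory for many coefficients. The basic CARDS method of Ke et al. (2015) also uses an estimated ordering, and its guarantee requires gaps that grow with the square root of the largest cluster size. Wang and Su (2021) apply binary segmentation to sorted estimates in nonlinear panels. Stokell et al. (2021) attain the optimal order of separation, up to constants, with a nonconvex penalty for one categorical variable in a linear model. With several variables, they show that the oracle estimator is a blockwise optimum. Wang et al. (2022) and Behdin et al. (2026) obtain exact recovery in linear models by combinatorial optimization. Among convex methods, Li and Li (2026) derive minimax estimation rates for pairwise fusion. Chen and Mukherjee (2026) prove an oracle property for adaptive pairwise fusion with polynomially many tasks, and leave a finer analysis of the separation open. Exact constants are known in mixture models (Lu and Zhou, 2016; Chen and Yang, 2021; Dreveton et al., 2024), for algorithms that are given the number of clusters.

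In this paper, we find the separation threshold of FLARCC, including its constant, and prove the oracle property above it. The studies may have different designs, each covariate has its own partition, and neither the number nor the sizes of the clusters are supplied. To our knowledge, this is the first oracle theorem for coefficient fusion across generalized linear models that reaches an exact information-theoretic constant. We also show that the tuning conditions for fixed $K$ are no longer sufficient, and that discrete outcomes can impose a polynomial limit on $K$ unless the initial estimates are jittered.

The main step pairs each partial sum of scores with the spacing that defines its weight. The tools have earlier sources. The optimality certificate is of the type used by Wainwright (2009) and, along an ordering, by Ke et al. (2015). Our hazard bound adapts the truncation argument of Devroye and Lugosi (2008). Our spacing bound is a version, for unequal distributions, of bounds based on Rényi's representation (Boucheron and Thomas, 2012). Jittering is a familiar device for discrete data (Machado and Santos Silva, 2005).

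Section 2 defines the estimator, Section 3 states the main results, and Section 4 treats the tuning parameter. Section 5 evaluates the threshold in examples, and Section 6 concludes. Proofs are in the appendices.

## 2. Method of Parameter Fusion

We first recall the estimator and then specify its initial values.

### 2.1 Notations and Method

Subjects, covariates and studies are indexed by $i$, $j$ and $k$. There are $p$ covariates and $K\ge2$ studies. Study $k$ has $n_k$ subjects, with $n=\min_k n_k$ and $N=\sum_k n_k$. Its coefficient vector is $\beta_k=(\beta_{1,k},\dots,\beta_{p,k})^\top$, and a star marks true values.

The covariates $X_k^{(i)}\in\mathbb R^p$ are nonrandom. The responses $Y_k^{(i)}$ are independent, with density $\exp\{y\eta-\phi(\eta)\}$ at $\eta=X_k^{(i)\top}\beta_k^*$ with respect to a base measure. We consider the normal, logistic and Poisson models, where $\phi(\eta)$ is $\eta^2/2$, $\log(1+e^\eta)$ and $e^\eta$. Up to a constant, the average negative log-likelihood of study $k$ is

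$$
\ell_k(b)=\psi_k(b)-T_k^\top b,\qquad \psi_k(b)=\frac1{n_k}\sum_i\phi(X_k^{(i)\top}b),\qquad T_k=\frac1{n_k}\sum_iX_k^{(i)}Y_k^{(i)}.
$$

Given an initial estimator $\tilde\beta$, let the subscript $j,(l)$ refer to the study with the $l$th smallest value of $\tilde\beta_{j,k}$. Let $k_j$ minimize $|\tilde\beta_{j,k}|$, and put $\nu_j=(\tilde\beta_{j,(K)}-\tilde\beta_{j,(1)})^{-s}$. The FLARCC estimator $\hat\beta$ minimizes

$$
\frac1K\sum_{k=1}^K\ell_k(\beta_k)+\lambda\sum_{j=1}^p\left\{\nu_j\sum_{l=1}^{K-1}\frac{|\beta_{j,(l+1)}-\beta_{j,(l)}|}{(\tilde\beta_{j,(l+1)}-\tilde\beta_{j,(l)})^r}+\alpha\frac{|\beta_{j,k_j}|}{|\tilde\beta_{j,k_j}|^r}\right\}.\tag{1}
$$

Here $r>0$, $s\ge0$ and $\alpha\ge0$ are fixed, and we write $\lambda_N=N\lambda$. An infinite weight is read as an equality constraint. This is the criterion of Tang and Song (2016), with adaptive weights in the manner of Zou (2006). As in their theorems, every covariate is allowed to be heterogeneous.

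### 2.2 Algorithm

We use the initial estimator

$$
\check\beta_k=\operatorname*{argmin}_{b\in\mathcal B}\ell_k(b),\qquad \tilde\beta_{j,k}=\check\beta_{j,k}+a\,\xi_{j,k}/\sqrt n,\tag{2}
$$

where the $\xi_{j,k}$ are uniform on $[-1,1]$ and independent of each other and of the data.

In the normal model we take $\mathcal B=\mathbb R^p$ and $a=0$, so the original procedure is unchanged. In the logistic and Poisson models, $a>0$ is any constant and $\mathcal B=[-R,R]^p$, where $R-1$ bounds the absolute values of the true coefficients. In all three models $\tilde\beta$ is root-$n$ consistent, as Tang and Song require. Their reduction of (1) to a single lasso problem applies without change.

## 3. Large-sample Properties

We first prove the oracle property when the initial estimates separate the clusters, and then determine when they do. Limits are taken as $n\to\infty$, and $K$, the designs and $\beta^*$ may depend on $n$. Conditions (C1) and (C2) of Appendix A are assumed throughout. They require comparable sample sizes, well-conditioned designs, bounded coefficients and $\log K=O(n)$. In the normal model $p$ may grow. In the other two, $p$ is fixed and the covariates are bounded.

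The *levels* of covariate $j$ are the distinct values among $\beta^*_{j,1},\dots,\beta^*_{j,K}$, together with $0$ if $\alpha>0$. The *cluster* of a level $\gamma$ is $\{k:\beta^*_{j,k}=\gamma\}$. Only the cluster of the added level $0$ can be empty. Over all covariates, let $D$ be the number of nonempty clusters and $m$ the smallest of their sizes. Let $\delta$ be the smallest gap between two levels of one covariate, with $\delta=1$ if there is no such pair. Put

$$
L=\log(2Kp),\qquad \Gamma_r=\begin{cases}K^{1-r}L^r,&r\le1,\\ \log^r(2D),&r>1.\end{cases}
$$

Let $\mathcal M\subset\mathbb R^{Kp}$ consist of the vectors that are constant on each cluster and, if $\alpha>0$, vanish on the clusters of level $0$. The oracle estimator $\hat\beta^o$ minimizes $\ell(\beta)=\sum_k\ell_k(\beta_k)$ over $\mathcal M$. Let the columns of $U$ be an orthonormal basis of $\mathcal M$, and set

$$
H_k=\nabla^2\psi_k(\beta_k^*),\qquad \Omega=U\{U^\top\operatorname{diag}(H_k)U\}^{-1}U^\top,\qquad \Sigma=\Omega\operatorname{diag}(H_k/n_k)\,\Omega .
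$$

For equal sample sizes, $\Sigma$ is the inverse Fisher information of the oracle model, written in the coordinates $\beta$.

Ranks within a cluster are arbitrary, so we define correct selection through the clusters. Let $\mathcal S$ be the event that, for every covariate:

- the maximal runs of equal fitted values along the estimated ordering are the nonempty clusters, in the order of their levels;
- the fitted values increase from run to run;
- if $\alpha>0$, then $\operatorname{sgn}\hat\beta_{j,k}=\operatorname{sgn}\beta^*_{j,k}$ for all $k$.

For $\rho>0$, let $\mathcal E_\rho$ be the event that

$$
\min\big(\{\gamma'\}\cup\{\tilde\beta_{j,k}:k\in G'\}\big)-\max\big(\{\gamma\}\cup\{\tilde\beta_{j,k}:k\in G\}\big)\ge\rho\delta
$$

for every $j$ and all consecutive levels $\gamma<\gamma'$ of covariate $j$, with clusters $G$ and $G'$.

**Theorem 1** *Suppose that $P(\mathcal E_\rho)\to1$ for a fixed $\rho>0$, that*

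$$
D/m+\min\{\log^2(2D),L\}=o(n\delta^2),\tag{3}
$$

*and that the tuning parameter satisfies*

$$
\frac{\lambda_N\sqrt D}{\delta^r\sqrt{nm}}\to0,\qquad \frac{\lambda_Nn^{(r-1)/2}}{\Gamma_r\sqrt{L+D/m}}\to\infty.\tag{4}
$$

*Then the FLARCC estimator satisfies*

*(i) (Selection Consistency) $P(\mathcal S)\to1$;*

*(ii) (Oracle Equivalence) $\|\hat\beta-\hat\beta^o\|=o_p(n^{-1/2})$;*

*(iii) (Asymptotic Normality) if the model is normal or $D^2=o(nm)$, then for any nonrandom vectors $w=w_n$ not orthogonal to $\mathcal M$,*

$$
w^\top(\hat\beta-\beta^*)\big/\sqrt{w^\top\Sigma w}\ \xrightarrow{d}\ \mathcal N(0,1).
$$

The norm in (ii) is Euclidean over all $Kp$ coordinates. The fitted value of a cluster $G$ thus differs from the oracle value by $o_p\{(n|G|)^{-1/2}\}$, which is negligible on the scale of the pooled standard error.

To decide when the ordering is correct, we use the Kullback–Leibler divergence per subject and its profile,

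$$
\mathrm{KL}_k(b)=\psi_k(\beta_k^*)-\psi_k(b)-\nabla\psi_k(b)^\top(\beta_k^*-b),\qquad I_{j,k}(t)=\min_{b\in\mathcal B,\ b_j=t}\mathrm{KL}_k(b).
$$

For $\eta>0$, define

$$
\Pi(\eta)=\sum_{j=1}^p\ \sum_{\gamma<\gamma'}\ \min_{t\in[\gamma,\gamma']}\ \sum_{k\in G\cup G'}\exp\{-\eta\,n_kI_{j,k}(t)\},
$$

where the second sum runs over consecutive levels of covariate $j$.

**Lemma 2** *Fix $\epsilon\in(0,1)$.*

*(a) There are constants $\rho>0$ and $C_\epsilon$ such that $P(\mathcal E_\rho^c)\le C_\epsilon\Pi(1-\epsilon)$ for large $n$.*

*(b) Let $\alpha=0$ and let $D$ be bounded. Suppose that, with probability tending to one, $\tilde\beta_{j,k}<\tilde\beta_{j,k'}$ whenever $\beta^*_{j,k}<\beta^*_{j,k'}$. Then $\Pi(1+\epsilon)\to0$.*

Theorem 1 and Lemma 2 yield the main result.

**Theorem 3** *(a) If $\Pi(1-\epsilon)\to0$ for some $\epsilon\in(0,1)$, and (3) and (4) hold, then FLARCC satisfies (i)–(iii) of Theorem 1. If $D$ is bounded, condition (3) may be omitted.*

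*(b) Conversely, let $\alpha=0$ and let $D$ be bounded. If $P(\mathcal S)\to1$ for some choice of $\lambda$, even one that depends on the data, then $\Pi(1+\epsilon)\to0$ for every $\epsilon>0$.*

For fixed $K$, $p$ and $\beta^*$, the condition on $\Pi$ holds automatically. Condition (4) then reduces to $\lambda_N/\sqrt N\to0$ and $\lambda_NN^{(r-1)/2}\to\infty$, which are the conditions of Tang and Song. For fixed gaps, Theorem 3 permits $K$ to grow exponentially in $n$.

We next compare FLARCC with arbitrary procedures. Let $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_p\subset[-R+1,R-1]^p$ be a grid of levels with $|\mathcal V|\ge2$. It may vary with $n$, but $D=\sum_j|\mathcal V_j|$ is bounded. Let $\Theta$ contain all $\beta^*$ for which every $\beta_k^*$ lies in $\mathcal V$ and every level is used by at least $K/(3D)$ studies. The Chernoff information per subject between two coefficient vectors is

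$$
J_k(b,b')=\max_{\theta\in[0,1]}\big\{(1-\theta)\psi_k(b)+\theta\psi_k(b')-\psi_k((1-\theta)b+\theta b')\big\}.
$$

Let $J_k$ be its minimum over distinct $b,b'\in\mathcal V$, and put $\Pi^*(\eta)=\sum_k\exp(-\eta n_kJ_k)$.

Sorting one covariate at a time can lose information when covariates are correlated. The following *refined initial estimator* recovers it, without knowledge of $\mathcal V$ or $D$. Put $\omega=(\log K)^{1/4}n^{-1/2}$.

1. Call $\tilde\beta_{j,k}$ *dense* if at least $K/\log K$ of $\tilde\beta_{j,1},\dots,\tilde\beta_{j,K}$ lie within $n^{-1/2}$ of it.
2. Let $\hat{\mathcal V}_j$ be a maximal set of dense estimates whose mutual distances exceed $2\omega$.
3. For each $k$, minimize $\ell_k$ over $\hat{\mathcal V}_1\times\dots\times\hat{\mathcal V}_p$.

**Theorem 4** *Let $K\to\infty$, $\alpha=s=0$ and $\epsilon\in(0,1)$.*

*(a) There is $c_\epsilon>0$ such that, for large $n$, every procedure, even one that knows $\mathcal V$, satisfies*

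$$
\min_{\beta^*\in\Theta}P(\text{all }p\text{ partitions are recovered})\le\exp\{-c_\epsilon\Pi^*(1+\epsilon)\}.
$$

*(b) If $\Pi^*(1-\epsilon)\to0$ and $0<\lambda_N=o(\delta^r\sqrt N)$, then FLARCC with the refined initial estimator satisfies (i)–(iii) along every sequence $\beta^*\in\Theta$.*

*(c) If the model is normal with all $H_k$ diagonal, or if $p=1$ and all $\psi_k$ coincide, then $\Pi(\eta)\le2p\,\Pi^*(\eta)$ on $\Theta$. In these cases FLARCC with (2) and (4) attains the threshold in (a) without refinement.*

Part (a) adapts the testing argument used for mixtures, and step 3 is a likelihood version of a Lloyd step. For both ideas see Lu and Zhou (2016) and Dreveton et al. (2024). In part (b) the refinement itself finds the clusters, whereas in Theorem 3 and part (c) the convex penalty does.

## 4. Tuning Parameter

We now examine which values of $\lambda_N$ are admissible.

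### 4.1 Admissible Choices

Suppose that $D$ is bounded, $K\to\infty$ and $\Pi(1-\epsilon)\to0$. Then $n\delta^2\to\infty$, as shown in the proof of Theorem 3. Substitution in (4) gives the following.

- For $r=1$, the choice $\lambda_N=L^2$ is admissible whenever $m\ge L^4$.
- For $r=2$, the choice $\lambda_N=L^{3/4}/\sqrt n$ is admissible whenever $n\delta^2/L$ is bounded away from zero, for all cluster sizes.
- If $m\asymp K$, admissible choices exist for every $r>1/2$.

The first two choices involve no unknown quantity.

### 4.2 Necessary Conditions

**Theorem 5** *Let $p=1$, $X_k^{(i)}=1$, $n_k=n$, $\alpha=s=0$ and $K=2m\to\infty$. Let $m$ coefficients equal $0$ and $m$ equal $1$, and use (2) with $a=0$. If (i) and (iii) of Theorem 1 hold for a nonrandom sequence $\lambda_N$, then $\lambda_N=o(\sqrt N)$. Moreover, for some $c>0$ and all large $n$:*

*(a) in the normal model, $\lambda_Nn^{(r-1)/2}\ge cK^{1-r}(\log K)^r$;*

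*(b) in the logistic model, $\lambda_N\ge cKn^{1/2-r}$, and hence $K=o(n^{2r})$.*

In the normal example, the upper restriction in (4) is therefore necessary. For $r\le1$, the lower restriction is necessary up to a factor of order $\sqrt{\log K}$.

Part (b) explains the jitter. Unjittered estimates are confined to a discrete set, so their nonzero spacings stop shrinking as $K$ grows. With the customary $r=1$, the oracle property then fails once $K$ is of order $n^2$.

## 5. Application: Explicit Thresholds

In these examples $n_k=n$, $\alpha=s=0$, $K\to\infty$, $D$ is bounded, and the studies share one design. Each threshold is sharp up to a factor $1\pm\epsilon$, by Theorem 3.

*Balanced normal clusters.* Here $I_{j,k}(t)=(t-\beta^*_{j,k})^2/(2\sigma_j^2)$, with $\sigma_j^2=(H_k^{-1})_{jj}$. Let $\delta_j$ be the smallest gap of a heterogeneous covariate $j$, and let $m\asymp K$. Every cut between two levels lies within half their gap of one of them, and the midpoint attains this distance. Hence $\Pi(\eta)\asymp K\exp\{-\eta n\min_j\delta_j^2/(8\sigma_j^2)\}$, and the threshold is

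$$
\min_j\delta_j/\sigma_j=\sqrt{8\log K/n}.
$$

*One outlying study.* In the normal model with $p=1$, let one coefficient exceed all the others, which are equal, by $\delta$. Then

$$
\Pi(\eta)=\min_{0\le t\le\delta}\left\{(K-1)e^{-\eta nt^2/(2\sigma_1^2)}+e^{-\eta n(\delta-t)^2/(2\sigma_1^2)}\right\}.
$$

FLARCC with $r=2$ isolates the outlier at the threshold $\delta=\sigma_1\sqrt{2\log K/n}$.

*Binary or count outcomes.* Let $p=1$ and $m\asymp K$, and let the levels be fixed, with smallest Chernoff information $J$. FLARCC with $r=1$ and $\lambda_N=L^2$ has the oracle property if $K\le e^{(1-\epsilon)nJ}$. By Theorem 4, no procedure recovers the clusters uniformly over $\Theta$ if $K\ge e^{(1+\epsilon)nJ}$.

## 6. Concluding Remarks

With a bounded number of clusters and admissible tuning, FLARCC has the oracle property essentially as soon as its initial estimates place the clusters in the right order. The fusion step costs nothing in the leading constant, because large partial sums of scores occur where spacings are small and weights are large.

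Our results concern three response families with fixed designs, a narrower class than the fixed-$K$ theory covers. They do not describe the boundary $\epsilon=0$, and the converse results assume a bounded number of clusters. Selection of $\lambda$ by an information criterion also remains to be analyzed.

## Appendix A. Theorem Proofs

We assume the following regularity conditions, with fixed constants $C_0$ and $R>1$.

**(C1)** We have $n_k\le C_0n$ and $L\le C_0n$. The eigenvalues of $n_k^{-1}\sum_iX_k^{(i)}X_k^{(i)\top}$ lie in $[1/C_0,C_0]$. In the logistic and Poisson models, $p$ is fixed and $\|X_k^{(i)}\|\le C_0$.

**(C2)** We have $|\beta^*_{j,k}|\le R-1$. If $s>0$, then for each $j$ the range $\max_k\beta^*_{j,k}-\min_k\beta^*_{j,k}$ is either zero or at least $1/C_0$.

Below, $c$ and $C$ are positive constants that do not depend on $n$, $j$ or $k$, and $n$ is sufficiently large. Write $e_{j,k}=\tilde\beta_{j,k}-\beta^*_{j,k}$ and $Z_k=T_k-\nabla\psi_k(\beta_k^*)$.

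On $\mathcal B$, the Hessian $\nabla^2\psi_k$ is uniformly Lipschitz and has eigenvalues in $[c,C]$. By strong convexity, $\check\beta_k$ is a $C$-Lipschitz function of $T_k$, and it equals $b\in\mathcal B$ when $T_k=\nabla\psi_k(b)$. The vector $Z_k$ has mean zero and covariance $H_k/n_k$. Bernstein's inequality gives

$$
P(|Z_{j,k}|>x)\le2\exp\{-cn\min(x^2,x)\}.\tag{5}
$$

A union bound, with Gaussian tails for $e_{j,k}$ in the normal model, yields

$$
\max_{j,k}\,(|Z_{j,k}|+|e_{j,k}|)=O_p(\sqrt{L/n}).\tag{6}
$$

On $\mathcal B$ we have $\mathrm{KL}_k(b)\asymp\|b-\beta_k^*\|^2$ and $\nabla\mathrm{KL}_k(b)=\nabla^2\psi_k(b)(b-\beta_k^*)$. Thus $\sqrt{\mathrm{KL}_k}$ is $C$-Lipschitz. As $\mathcal B$ is a product set, for $t,t'\in[-R,R]$,

$$
I_{j,k}(t)\asymp(t-\beta^*_{j,k})^2,\qquad \big|\sqrt{I_{j,k}(t)}-\sqrt{I_{j,k}(t')}\big|\le C|t-t'|.\tag{7}
$$

The proofs below use Lemmas 6–8, which are proved independently in Appendix B.

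**Proof of Theorem 1:** Multiply (1) by $K$ and put $\tau=K\lambda\asymp\lambda_N/n$. The objective is strictly convex, so it has at most one minimizer. We construct a candidate in $\mathcal M$ and verify the subgradient conditions.

*Step 1: the weights.* Let $\Delta$ and $Q$ be as in Lemma 8. Since $\Delta\le\max|e_{j,k}|$, Lemma 8, (6) and (3) give $\Delta=o_p(\delta)$. By (6) and (C2), $\max_j1/\nu_j=O_p(1)$.

Suppose $s>0$. For each heterogeneous covariate, fix one study with the lowest coefficient and one with the highest. These at most $2p$ errors are uniformly $O_p(\sqrt{\log(2p)/n})=o_p(1)$, since $p\le n$. By (C2), with probability tending to one, $\nu_j\le C$ for all heterogeneous covariates. For $s=0$ this is trivial.

We work on the intersection of this event with $\mathcal E_\rho$ and $\{\Delta<\rho\delta\}$. Each cluster then occupies consecutive ranks, and every weight between clusters, including its factor $\nu_j$, is at most $C\delta^{-r}$.

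If $\alpha>0$, all estimates of nonzero coefficients have the correct sign and absolute value at least $\rho\delta$. A nonempty cluster of level $0$ contains an estimate of absolute value at most $\Delta$, and hence contains $k_j$.

*Step 2: the candidate.* Form a linear function $z^\top\beta$ from the sum multiplying $\lambda$ in (1). Delete the terms that vanish on $\mathcal M$, and replace each remaining absolute value by its argument times the sign of that argument at $\beta^*$. On each cluster, the entries of $z$ sum to at most $C\delta^{-r}$ in absolute value. With $P_{\mathcal M}$ the orthogonal projection on $\mathcal M$, (4) gives

$$
\tau\|P_{\mathcal M}z\|\le C\tau\delta^{-r}\sqrt{D/m}=o(n^{-1/2}).
$$

Also $\nabla\ell(\beta^*)=-Z$ and $E\|P_{\mathcal M}Z\|^2\le CD/n$.

Each value of a vector in $\mathcal M$ is repeated at least $m$ times, so

$$
\max_k\|v_k\|\le\|v\|/\sqrt m,\qquad v\in\mathcal M.\tag{8}
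$$

Hence $\ell$ is $c$-strongly convex on the ball in $\mathcal M$ with center $\beta^*$ and radius $\sqrt m$. By (3), $\sqrt{D/n}=o(\sqrt m)$. With probability tending to one, both $\ell$ and $\ell+\tau z^\top\beta$ therefore attain their minima over $\mathcal M$ inside this ball. Call the second minimizer $\bar\beta$. Strong convexity gives

$$
\|\hat\beta^o-\beta^*\|=O_p(\sqrt{D/n}),\qquad \|\bar\beta-\hat\beta^o\|=o_p(n^{-1/2}).\tag{9}
$$

By (8) and (3), $\max_k\|\bar\beta_k-\beta_k^*\|=O_p(\sqrt{D/(nm)})=o_p(\delta)$. Thus $\bar\beta$ has the pattern required in $\mathcal S$, and the signs used in $z$ are correct at $\bar\beta$. By (6),

$$
M:=\max_{j,k}|\partial_j\ell_k(\bar\beta_k)|=O_p\big(\sqrt{(L+D/m)/n}\big).
$$

Lemma 8 and the second condition in (4) now imply

$$
\chi:=(\Delta/\delta)^r+MQ/\tau=o_p(1).\tag{10}
$$

*Step 3: the subgradients.* Fix a nonempty cluster of covariate $j$. Label its members $1,\dots,q$ so that their errors satisfy $e_1<\dots<e_q$. Ties have probability zero. Put $g_l=\partial_j\ell_l(\bar\beta_l)$ and $d_l=e_{l+1}-e_l$. In the notation of Lemma 8,

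$$
d_l=\Delta_l^-+\Delta^+_{q-l}.\tag{11}
$$

Let $u_0$ and $u_q$ be $\tau$ times the weights joining this cluster to its lower and upper neighbors, with value zero for a missing neighbor. Both are at most $C\tau\delta^{-r}$. If $\alpha>0$ and the cluster contains $k_j$, let $l_0$ be the label of $k_j$.

We must find $u_1,\dots,u_{q-1}$ and $f$ such that

$$
u_l-u_{l-1}=g_l+f\,\mathbf 1\{l=l_0\}\quad(1\le l\le q),\qquad |u_l|\,d_l^r\le\tau\nu_j\quad(1\le l<q).\tag{12}
$$

Here $f$ must be a subgradient of the sparsity term, and $f=0$ if the cluster has no such term. The equations are solvable exactly when $u_q-u_0=\sum_lg_l+f$.

Suppose first that the value of the cluster is free in $\mathcal M$. Then $f$ is determined, $|f|\le C\tau\delta^{-r}$, and solvability is the first-order condition for $\bar\beta$. Summing the equations from the nearer end gives

$$
|u_l|\le C\tau\delta^{-r}+M\min(l,q-l).
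$$

By (11), $d_l\le2\Delta$ and $\min(l,q-l)d_l^r\le2^rQ$. Hence $|u_l|d_l^r\le C\tau\chi$.

Suppose instead that $\alpha>0$ and the level is $0$. Choose $f=u_q-u_0-\sum_lg_l$. For $l<l_0$ we have $|u_l|\le u_0+lM$. Since $e_{l_0}$ is closest to zero, also $e_l<0$ and $d_l\le2\Delta_l^-$. Indeed, $d_l=\Delta_l^-$ unless $l+1=l_0$ and $e_{l_0}>0$, in which case $e_{l_0}\le|e_l|=\Delta_l^-$. Symmetrically, for $l\ge l_0$ we have $|u_l|\le u_q+(q-l)M$ and $d_l\le2\Delta^+_{q-l}$. Again $|u_l|d_l^r\le C\tau\chi$.

In this case we must also check that $|f||e_{l_0}|^r\le\tau\alpha$. Let $q_+$ and $q_-$ count the positive and negative errors. If $q_\pm\ge1$, then $|e_{l_0}|\le\Delta^\pm_{q_\pm}$. Therefore $q|e_{l_0}|^r\le2Q$, and

$$
|f||e_{l_0}|^r\le(u_0+u_q)\Delta^r+2MQ\le C\tau\chi.
$$

By (10) and $\max_j1/\nu_j=O_p(1)$, the required inequalities hold simultaneously for all clusters with probability tending to one. Then $\hat\beta=\bar\beta$, which proves (i) and (ii).

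*Step 4: normality.* Put $v=\hat\beta^o-\beta^*$. The score equation is $P_{\mathcal M}\{\operatorname{diag}(H_k)v+y-Z\}=0$, where the Taylor remainders satisfy $\|y_k\|\le C\|v_k\|^2$. In the normal model $y=0$. Otherwise, (8), (9) and $D^2=o(nm)$ give

$$
\|y\|\le C\|v\|^2/\sqrt m=O_p\{D/(n\sqrt m)\}=o_p(n^{-1/2}).
$$

Consequently,

$$
w^\top(\hat\beta-\beta^*)=w^\top\Omega Z+o_p(\|P_{\mathcal M}w\|/\sqrt n).
$$

The leading term has variance $w^\top\Sigma w\asymp\|P_{\mathcal M}w\|^2/n$, and it is Gaussian in the normal model. In the other models it is a sum of independent centered variables whose third absolute moments total at most

$$
Cn^{-2}\sum_k\|(\Omega w)_k\|^3\le Cn^{-2}\|P_{\mathcal M}w\|^3.
$$

The Lyapunov ratio is $O(n^{-1/2})$, which proves (iii). ■

**Proof of Lemma 2:** (a) For consecutive levels $\gamma<\gamma'$, let $t$ attain the minimum in $\Pi(1-\epsilon)$. Put $t_-=t-\rho(t-\gamma)$ and $t_+=t+\rho(\gamma'-t)$, so that $t_+-t_-\ge\rho\delta$. For small $\rho$, (7) gives $I_{j,k}(t_-)\ge(1-C\rho)^2I_{j,k}(t)$ for $k\in G$. The same holds for $t_+$ and $k\in G'$.

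Choose $\rho$ so small that $(1-\epsilon/2)(1-C\rho)^2\ge1-\epsilon$. Lemma 6, applied with $\epsilon/2$, gives

$$
\sum_{k\in G}P(\tilde\beta_{j,k}\ge t_-)+\sum_{k\in G'}P(\tilde\beta_{j,k}\le t_+)\le C_\epsilon\sum_{k\in G\cup G'}e^{-(1-\epsilon)n_kI_{j,k}(t)}.
$$

Summing over all pairs of consecutive levels proves (a).

(b) Let $\pi\to0$ be the probability of an ordering error. For a pair of consecutive levels, define the continuous functions

$$
F_1(t)=P\big(\max_{k\in G}\tilde\beta_{j,k}\ge t\big),\qquad F_2(t)=P\big(\min_{k\in G'}\tilde\beta_{j,k}\le t\big).
$$

By independence, $F_1F_2\le\pi$. By Lemma 6, $F_1(\gamma)\ge c$ and $F_2(\gamma')\ge c$. Once $\pi<c^2$, the difference $F_1-F_2$ changes sign on $[\gamma,\gamma']$. At some $t$ in this interval, therefore, $F_1(t)=F_2(t)\le\sqrt\pi$.

In the notation of Lemma 6, $1-F_1(t)\le\exp\{-\sum_{k\in G}\pi_{j,k}(t)\}$, and similarly for $F_2$. Thus

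$$
\sum_{k\in G\cup G'}\pi_{j,k}(t)\le-2\log(1-\sqrt\pi).
$$

The lower bound in Lemma 6 yields $\Pi(1+\epsilon)\le C_\epsilon D\sqrt\pi\to0$. ■

**Proof of Theorem 3:** The first assertion of (a) follows from Theorem 1 and Lemma 2(a). If some covariate has two levels, then (7), applied to a pair with gap $\delta$, gives $\Pi(1-\epsilon)\ge e^{-Cn\delta^2}$. Hence $n\delta^2\to\infty$, which also holds when $\delta=1$ by convention. This implies (3) for bounded $D$. Part (b) follows from Lemma 2(b), since the clusters are correctly ordered on $\mathcal S$. ■

**Proof of Theorem 4:** For distinct $b,b'\in\mathcal V$, the maximizer $\theta$ in $J_k(b,b')$ lies in $(0,1)$. Put $b_\theta=(1-\theta)b+\theta b'$. The first-order condition is $\psi_k(b')-\psi_k(b)=\nabla\psi_k(b_\theta)^\top(b'-b)$. It implies

$$
\psi_k(v)-\psi_k(b_\theta)-\nabla\psi_k(b_\theta)^\top(v-b_\theta)=J_k(b,b'),\qquad v\in\{b,b'\}.\tag{13}
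$$

Also $J_k(b,b')\asymp\|b-b'\|^2$. Write $P_b$ for the law of study $k$ at $b$.

(a) Call the $\lceil K/2\rceil$ studies with the smallest $n_kJ_k$ free. Fix the coefficients of the other studies so that each level is used at least $K/(3D)$ times. Independently give each free study one of two vectors $b,b'$ attaining $J_k$, with equal probabilities. Every resulting configuration belongs to $\Theta$.

The fixed studies identify the level of each cluster, so recovering the partitions recovers all these choices. The best probability of doing so is $\prod_{k\text{ free}}(1-\varepsilon_k)$, where $\varepsilon_k=\frac12\int\min(dP_b,dP_{b'})$.

Put $y=n_kJ_k$. Under $P_{b_\theta}$, both $\log(dP_{b_\theta}/dP_b)$ and $\log(dP_{b_\theta}/dP_{b'})$ have mean $y$, by (13), and variance at most $Cy$. By Chebyshev's inequality, both are at most $y+C\sqrt y$ with probability at least $1/2$. Hence

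$$
\varepsilon_k\ge\tfrac14e^{-y-C\sqrt y}\ge c_\epsilon e^{-(1+\epsilon)y}.
$$

The free studies contribute at least half of $\Pi^*(1+\epsilon)$, and (a) follows.

(b) Since $J_k\le C\delta^2$, the hypothesis implies $n\delta^2\ge c\log K$. Thus $\omega=o(\delta)$.

By Lemma 7, the expected number of errors exceeding $\omega-n^{-1/2}$ in absolute value is at most $Kp\exp[-\kappa\{(\log K)^{1/4}-1\}]=o(K/\log K)$. With probability tending to one, fewer than $K/\log K$ errors do so. Every dense estimate is then within $\omega$ of a level.

On the same event, each level has at least $cK$ estimates within distance $\omega$. Some interval of length $n^{-1/2}$ contains at least $cK/(\log K)^{1/4}$ of them, and these are dense. It follows that $\hat{\mathcal V}_j$ consists of exactly one point within $\omega$ of each level.

Fix a study $k$, let $b=\beta_k^*$, and let $b'\ne b$ belong to $\mathcal V$. Put $x=J_k(b,b')$, so that $c\delta^2\le x\le C$. By (5), for a large constant $A$,

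$$
P(\|Z_k\|>A\sqrt x)\le Ce^{-n_kx}.
$$

When $\|Z_k\|\le A\sqrt x$, moving $b$ or $b'$ by at most $\sqrt p\,\omega$ changes $\ell_k$ by $O(\omega\sqrt x)=o(x)$. This holds uniformly over such moves, so the dependence of $\hat{\mathcal V}_j$ on study $k$ is immaterial. The estimated grid point near $b'$ can thus be selected only if $\ell_k(b)-\ell_k(b')\ge-\epsilon x$.

Since $E_b(dP_{b'}/dP_b)^\theta=e^{-n_kx}$, Markov's inequality bounds the probability of this last event by $e^{-(1-\epsilon)n_kx}$. Summing over $k$ and the boundedly many $b'$, the probability of any misassignment is at most $C\Pi^*(1-\epsilon)+o(1)$.

If there is no misassignment, the refined estimates are tied within clusters and satisfy $\mathcal E_{1/2}$. The infinite weights restrict (1) to $\mathcal M$. Step 2 of the proof of Theorem 1, up to the verification of the signs, then gives $\hat\beta=\bar\beta$ and (9). Step 4 applies unchanged.

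(c) In the normal case, cut each gap at its midpoint $t$. Then $I_{j,k}(t)=(H_k)_{jj}(\gamma'-\gamma)^2/8$. This is the Chernoff information of two grid points that differ only in coordinate $j$, so it is at least $J_k$. In the second case, cut at $b_\theta$, which does not depend on $k$, and use (13). In both cases each study occurs in at most $2p$ terms of $\Pi$. ■

**Proof of Theorem 5:** Here $\tau=K\lambda=\lambda_N/n$. Work on $\mathcal S$, and label the studies of level $0$ by $1,\dots,m$ in their estimated order. Let $\hat\gamma$ be their fitted value and $\bar T$ the average of their $T_l$. Let $d_l$ be the spacing of the initial estimates after rank $l$. Optimality gives

$$
u_l:=\sum_{i\le l}\{\phi'(\hat\gamma)-T_i\}\le\tau d_l^{-r}\quad(l<m),\qquad m\{\phi'(\hat\gamma)-\bar T\}=\tau d_m^{-r}.\tag{14}
$$

The gap $d_m$ is at most the difference between the estimates of two fixed studies, one from each cluster. So $d_m\le2$ with probability tending to one, and then

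$$
\sqrt{nm}\{\phi'(\hat\gamma)-\phi'(0)\}\ge\sqrt{nm}\{\bar T-\phi'(0)\}+2^{-r}\lambda_N/\sqrt{nm}.
$$

Both random terms converge in law to $\mathcal N(0,\phi''(0))$, by (iii) and the central limit theorem. The nonrandom shift must tend to zero, so $\lambda_N=o(\sqrt N)$.

Put $\zeta_i=\sqrt n\{T_i-\phi'(0)\}$ for $i\le m$. Their average $\bar\zeta$ is $o_p(1)$. With probability tending to one, at least $cm$ of them are below $-1$ and at least one is positive. Suppose that ranks $1,\dots,l$ are exactly the studies with $\zeta_i\le y$, for some $y\in[-1,0]$. Since $\phi'(\hat\gamma)\ge\bar T$,

$$
u_l\ge n^{-1/2}\big(\#\{i:\zeta_i\le-1\}-m|\bar\zeta|\big)\ge cm/\sqrt n.
$$

By (14), every such $l$ satisfies

$$
\lambda_N\ge cm\sqrt n\,d_l^r.\tag{15}
$$

(a) Before sorting, the $\zeta_i$ are independent standard normal variables. Divide $[-1,0]$ into $\lfloor m/\log m\rfloor$ equal intervals. The normal density is below $0.4$, so for large $m$ each interval is empty with probability at least $m^{-1/2}$. The indicators of emptiness have nonpositive covariances, and their expected sum diverges. By Chebyshev's inequality, some interval is empty with probability tending to one. Taking $y$ in it gives $d_l\ge\log m/(m\sqrt n)$, and (15) proves (a).

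(b) Take $y=0$. An initial estimate is positive exactly when $T_i>1/2$, in which case $T_i\ge1/2+1/(2n)$. The logit function has derivative at least $4$, so $d_l\ge2/n$. Now (15) gives $\lambda_N\ge cKn^{1/2-r}$. Combined with $\lambda_N=o(\sqrt{nK})$, this gives $K=o(n^{2r})$. ■

## Appendix B. Tails and Spacings of the Initial Estimates

For $|t|\le R-1$, let $\pi_{j,k}(t)$ denote $P(\tilde\beta_{j,k}\ge t)$ if $t\ge\beta^*_{j,k}$, and $P(\tilde\beta_{j,k}\le t)$ if $t\le\beta^*_{j,k}$. At $t=\beta^*_{j,k}$ the next lemma holds for both probabilities.

**Lemma 6** *For each $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$ such that, uniformly in $j$, $k$ and $t$,*

$$
c_\epsilon e^{-(1+\epsilon)n_kI_{j,k}(t)}\le\pi_{j,k}(t)\le C_\epsilon e^{-(1-\epsilon)n_kI_{j,k}(t)}.
$$

**Proof:** In the normal model, $e_{j,k}\sim\mathcal N(0,(H_k^{-1})_{jj}/n_k)$ and $I_{j,k}(t)=(t-\beta^*_{j,k})^2/\{2(H_k^{-1})_{jj}\}$. The claim is then the usual Gaussian tail estimate. For the other models we treat $t\ge\beta^*_{j,k}$, the other case being symmetric. Put $x=I_{j,k}(t)\le C$.

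For the upper bound we may assume $x>0$. If $\check\beta_{j,k}\ge t$, the segment from $\beta_k^*$ to $\check\beta_k$ contains a point $b$ with $\mathrm{KL}_k(b)=x$. The convex function $\ell_k$ is nonincreasing along this segment. Thus

$$
\ell_k(\beta_k^*)-\ell_k(b)=\mathrm{KL}_k(b)+\nabla\ell_k(b)^\top(\beta_k^*-b)\ge x,\qquad \|b-\beta_k^*\|\le C\sqrt x.
$$

By (5), for a large constant $A$ we have $\|Z_k\|\le A\sqrt x$ except with probability $Ce^{-n_kx}$. On this event, $\ell_k$ has Lipschitz constant $O(\sqrt x)$ on the part of $\mathcal B$ within $C\sqrt x$ of $\beta_k^*$.

Cover that set by a nonrandom net of mesh $c\epsilon\sqrt x$. Since $p$ is fixed, $C_\epsilon$ points suffice. Some net point $b'$ then satisfies $\ell_k(\beta_k^*)-\ell_k(b')\ge(1-\epsilon)x$. Each likelihood ratio has mean one, so Markov's inequality and a union bound give

$$
P(\check\beta_{j,k}\ge t)\le C_\epsilon e^{-(1-\epsilon)n_kx}.
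$$

To include the jitter, put $t'=t-a/\sqrt n$. If $t'\le\beta^*_{j,k}$, then $n_kx\le C$ and the upper bound is trivial. Otherwise, apply the last display at $t'$ with $\epsilon/2$, and use $\sqrt{n_kI_{j,k}(t')}\ge\sqrt{n_kx}-C$ from (7).

For the lower bound, let $b$ attain $I_{j,k}(t)$. Obtain $b'\in\mathcal B$ by adding $A/\sqrt n$ to its $j$th coordinate. Under $P_{b'}$ we have $E\|\check\beta_k-b'\|^2\le C/n$. For a large constant $A$, therefore, $\tilde\beta_{j,k}\ge t$ with $P_{b'}$-probability at least $3/4$.

Under $P_{b'}$, the variable $\log(dP_{b'}/dP_{\beta_k^*})$ has mean $y=n_k\mathrm{KL}_k(b')$ and variance at most $Cy$. It is at most $y+C\sqrt y$ with probability at least $3/4$. A change of measure gives $\pi_{j,k}(t)\ge\frac12e^{-y-C\sqrt y}$. Finally, $\sqrt y\le\sqrt{n_kx}+C$ because $\sqrt{\mathrm{KL}_k}$ is Lipschitz. ■

**Lemma 7** *There is $\kappa>0$ such that, for both signs and all $x,d\ge0$,*

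$$
P(\pm e_{j,k}>x+d)\le e^{-\kappa\sqrt n\,d}\,P(\pm e_{j,k}>x).
$$

**Proof:** It suffices to bound the hazard rates of $\pm e_{j,k}$ below by $c\sqrt n$ on $[0,\infty)$. A centered normal variable with variance at most $C/n$ has this property.

For the other models we use the discrete Poincaré inequality. If $Y$ has independent Bernoulli or Poisson coordinates with means at most $\mu$, then for bounded $f$,

$$
\operatorname{Var}f(Y)\le\mu\sum_iE\{f(Y^i)-f(Y)\}^2.\tag{16}
$$

Here $Y^i$ is obtained by flipping coordinate $i$ in the Bernoulli case and by adding one to it in the Poisson case. In one dimension, the Bernoulli case is immediate and the Poisson case is in Klaassen (1985). The product form follows from the Efron–Stein inequality (Efron and Stein, 1981).

Put $W=\check\beta_{j,k}-\beta^*_{j,k}$ and $h=a/\sqrt n$. A unit change in one response changes $W$ by at most $C/n\le h/2$. For fixed $x$, write

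$$
p_-=P(W\le x-h),\qquad p_0=P(|W-x|<h),\qquad p_+=P(W\ge x+h).
$$

Let $f$ be $0$ when $W\le x-h/2$, $1$ when $W\ge x+h/2$, and linear in $W$ in between. Each difference in (16) is at most $C/(nh)$ in absolute value, and vanishes unless $|W-x|<h$. Hence

$$
p_-p_+\le\operatorname{Var}f\le Cn(nh)^{-2}p_0\le Cp_0.
$$

Let $F$ be the distribution function of $e_{j,k}$. Its density at $x$ is $p_0/(2h)$, and

$$
F(x)\{1-F(x)\}\le(p_-+p_0)(p_0+p_+)=p_-p_++p_0\le Cp_0.
$$

Thus $F'\ge c\sqrt n\,F(1-F)$ almost everywhere. Lemma 6 at $t=\beta^*_{j,k}$ gives $c\le F(0)\le1-c$, and both hazard bounds follow. ■

**Lemma 8** *For a nonempty cluster $G$ of covariate $j$, let $x_1^\pm\ge x_2^\pm\ge\cdots$ be the numbers $\max(\pm e_{j,k},0)$, $k\in G$, sorted and followed by zeros. Put $\Delta_l^\pm=x_l^\pm-x_{l+1}^\pm$. Define $\Delta=\max\Delta_l^\pm$ and $Q=\max l(\Delta_l^\pm)^r$, with maxima over all clusters, both signs and all $l\ge1$. Then*

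$$
\Delta=O_p\{n^{-1/2}\log(2D)\},\qquad Q=O_p(n^{-r/2}\Gamma_r).
$$

**Proof:** For $S\subset G$ with $|S|=l$, let $x_S$ be the largest of $0$ and the errors in $G\setminus S$. If $\Delta_l^+>d$, then $\min_{k\in S}e_{j,k}>x_S+d$ for one such $S$. Condition on the errors outside $S$ and apply Lemma 7 to the $l$ independent errors inside $S$. This gives

$$
P(\Delta_l^+>d)\le e^{-\kappa\sqrt n\,ld}\sum_{|S|=l}P\big(\min_{k\in S}e_{j,k}>x_S\big)\le e^{-\kappa\sqrt n\,ld},
$$

because the events in the sum are disjoint. The same bound holds for $\Delta_l^-$. For $A\ge2$, the inequalities

$$
\Delta_l^\pm\le\frac{A\log(2lD)}{\kappa l\sqrt n}
$$

therefore hold simultaneously, except with probability at most $2D\sum_{l\ge1}(2lD)^{-A}$. This tends to zero as $A\to\infty$, uniformly in $D$. The result follows because $\log(2lD)/l\le C\log(2D)$ and $\max_{l\le K}l^{1-r}\log^r(2lD)\le C\Gamma_r$. ■
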